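\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\E}{\mathbb{E}}

\title{Approximate Capacity of the Two-Transmitter Gaussian Multicast Channel with Common Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within $11$ bits/s/Hz per transmitter, the capacity region of the two-transmitter $K$-receiver Gaussian multicast channel in which each receiver has a finite-rate feedback link that both transmitters hear. The gap does not depend on $K$, the channel gains or the link rates. In contrast to the case of perfect feedback, the cut-set bound cannot give such a result: it can equal or exceed $\log K$ when the capacity is $\log\log K+O(1)$. Our outer bound, which holds for any number of transmitters, shows that combining gain across receivers must be paid for by feeding back noise. Our scheme lets the receivers decode one after another, and uses quantized feedback only where this process stalls. As a by-product, we determine the sum capacity of the Gaussian uplink with $M$ transmitters, $K$ unrestricted relays, finite-rate links to a central decoder and no feedback, to within $5.1M$ bits for every $K$.
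\end{abstract}
\begin{IEEEkeywords}
Cut-set Bound, Gaussian Multicast Channel, Rate-Limited Feedback, Reverse Hypercontractivity
\end{IEEEkeywords}

\section{Introduction}

Feedback can be very valuable when several receivers want the same messages. Suh, Goela and Gastpar~\cite{SGG} showed that its gain in the Gaussian multicast channel is unbounded, although no receiver suffers from interference. For two transmitters and perfect feedback, they found the capacity region to within one bit. Notably, their gap does not grow with the number $K$ of receivers.

Perfect feedback from many receivers is a strong assumption, and \cite{SGG} left open what happens over bit pipes of finite rate. General results on relay networks answer this only up to a gap that grows with $K$. Such a gap hides part of the phenomenon. Feedback provides a \emph{routing} gain, since a message can reach a poor receiver through a good receiver and the other transmitter. It also provides a \emph{combining} gain of up to $\log K$ bits, since the transmitters can average out the noises of many receivers. An approximation with a gap of order $\log K$ cannot tell whether the second gain survives, or what it costs.

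In this paper we answer the question for two transmitters, assuming as in~\cite{SGG} that whatever a receiver feeds back reaches both of them. We give an explicit region that approximates the capacity region to within $11$ bits per transmitter, for all $K$, all gains and all link rates. It shows that the two gains have very different prices. A bit of routing gain costs one bit of feedback, whereas among equally strong receivers each further bit of combining gain \emph{doubles} the total feedback rate needed. The cut-set bound misses this cost, and is not even within a constant factor of capacity.

Both halves of the proof need more than the usual tools. The outer bound tracks the rate at which each receiver feeds back its own noise, and shows that this rate limits the receiver's contribution to the combining gain. It applies to arbitrary codes and to any number $M$ of transmitters. The achievable scheme is interactive, because a small loss at each receiver would accumulate over $K$ receivers. We do not have a matching scheme for $M\ge3$.

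The outer-bound method also applies to uplink relaying, where there is no feedback and the $K$ links lead to a central decoder. There we show, for every $M$, that Gaussian codebooks and quantization are optimal to within a gap independent of $K$, even though the relays may know the codebooks and process their signals arbitrarily.

{\bf Related Work:} Rate-limited feedback has been studied for multiple-access channels~\cite{SS} and for single-source multicast networks~\cite{Wu}. For the symmetric two-user interference channel, the sum capacity is known to within a constant~\cite{VSA}. For general Gaussian networks, the schemes of~\cite{ADT,NNC} meet the cut-set bound to within a gap linear in the number of nodes. Tuning the quantizers makes the dependence logarithmic for certain layered networks~\cite{KOE} and for the uplink~\cite{GHK}. The uplink was solved exactly in~\cite{EZCS} for Gaussian inputs and relays that do not know the codebooks. Niesen and Diggavi~\cite{ND} obtained a gap independent of network size, through a bound stronger than the cut-set bound, for the \emph{symmetric} diamond network with a Gaussian second hop and no feedback.

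The closest antecedents of our outer bound are the relay-channel converses of Wu, Barnes and \"Ozg\"ur~\cite{WBO} and of Liu and \"Ozg\"ur~\cite{LO}; see also~\cite{WOPS} for two relays. The use of reverse hypercontractivity to analyze a relay's message comes from~\cite{LO}. We use it in a form that adds up over many receivers and remains valid in a closed loop. Our scheme builds on the block Markov cooperation of Cover and Leung~\cite{CL}, on cooperative decoding of a common message~\cite{DFK}, and on quantization with joint decoding~\cite{SSSK,NNC}.

\section{Model}

There are $M$ transmitters and $K$ receivers. We take $M=2$ except in Sections~\ref{sec:general} and~\ref{sec:uplink}. At time $i$, receiver $k$ observes
\begin{align*}
Y_{ki}=\sum_{m=1}^M g_{mk}X_{mi}+Z_{ki},
\end{align*}
where the gains $g_{mk}\in\mathbb{C}$ are fixed and known, and the $Z_{ki}\sim{\cal CN}(0,1)$ are independent. Each transmitter satisfies $\frac1N\sum_{i=1}^N\E|X_{mi}|^2\le1$. We write $\SNR_{mk}=|g_{mk}|^2$, let $h_k$ be the row vector $(g_{1k},\dots,g_{Mk})$, and let $h_{k\cS}$ be its restriction to a set $\cS$ of transmitters.

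After time $i$, receiver $k$ emits a symbol $J_{ki}\in{\cal J}_{ki}$, which is a function of $Y_k^i$. The finite alphabets are fixed by the code, and $\sum_{i=1}^N\log|{\cal J}_{ki}|\le NC_k$. The feedback is \emph{common}: for every $m$, the input $X_{mi}$ is a function of $(W_m,J_1^{i-1},\dots,J_K^{i-1})$. The messages $W_m$ are independent and uniform, with rates $R_m$. Every receiver must decode all messages from its own channel output. The capacity region $\cal C$ is the closure of the set of rates at which the average error probability can be made to vanish. Logarithms are to base $2$, and $x^+=\max(x,0)$.

\section{Main Results}

Let $\cT_{mj}=\{k:\SNR_{mk}>\SNR_{mj}\}$ be the set of receivers that hear transmitter $m$ better than receiver $j$ does. Define ${\cal R}^*$ as the set of nonnegative $(R_1,R_2)$ for which there are numbers $0\le r_k\le\min(1,C_k)$ such that, for $m=1,2$ and all $j$,
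\begin{align}
R_m&\le\sum_{k\in\cT_{mj}}(C_k-r_k)+\log\Big(1+\SNR_{mj}+\sum_{k\notin\cT_{mj}}r_k\,\SNR_{mk}\Big),\label{eq:ind}\\
R_1+R_2&\le\log\left(1+\SNR_{1j}+\SNR_{2j}\right).\label{eq:sum}
\end{align}
These constraints are jointly convex in the rates and the $r_k$.

\begin{theorem}[Inner Bound]\label{thm:inner}
Let $M=2$. If $(R_1,R_2)\in{\cal R}^*$, then $((R_1-9)^+,(R_2-9)^+)\in{\cal C}$.
\end{theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $M=2$. If $(R_1,R_2)\in{\cal C}$, then $((R_1-2)^+,(R_2-2)^+)\in{\cal R}^*$.
\end{theorem}
\begin{IEEEproof}
The argument is given in Sections~\ref{sec:outer} and~\ref{sec:general}.
\end{IEEEproof}

Together, the two theorems give our main result.

\begin{corollary}[Constant Gap]
Let $\cal R$ be the set of pairs shown to be achievable in Theorem~\ref{thm:inner}. For two transmitters with common feedback, and for all $K$, all gains and all link rates,
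\begin{align*}
{\cal R}\subseteq{\cal C}\subseteq{\cal R}\oplus\left([0,11]\times[0,11]\right).
\end{align*}
\end{corollary}

\begin{remark}
One can read $r_k$ as the part of link $k$ that is spent on the noise of receiver $k$. In~\eqref{eq:ind}, a receiver stronger than $j$ contributes what is left of its link. A weaker receiver contributes the fraction $r_k$ of its $\SNR$. When all $C_k=0$, we obtain the intersection of $K$ multiple-access regions. When all $C_k$ are large, the choice $r_k=1$ gives the region of~\cite{SGG} up to a constant. We have not optimized the constants. $\Box$
\end{remark}

\begin{corollary}[Looseness of the Cut-set Bound]\label{cor:cut}
Let $\SNR_{1k}=1$, $\SNR_{2k}=K$ and $C_k=(\log K)/K$ for all $k$. The cut-set region contains $(\log K,0)$. The largest $R_1$ in $\cal C$ lies between $\log(2+\log K)-9$ and $\log(2+\log K)+2$.
\end{corollary}
\begin{IEEEproof}
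Use independent Gaussian inputs. A cut with both transmitters on the source side has value at least $\log(2+K)$. A cut whose source side consists of transmitter 1 and $i\le K-1$ receivers has value $i(\log K)/K+\log(1+K-i)$. This is concave in $i$, and is at least $\log K$ at $i=0$ and at $i=K-1$. For the second statement, every $\cT_{1j}$ is empty, so the largest $R_1$ in ${\cal R}^*$ is $\log(2+\log K)$.
\end{IEEEproof}

{\bf Feedback Gain:} Suppose that transmitter 2 is strong enough for~\eqref{eq:sum} to be inactive, and that $R_2=0$. Setting $r_k=0$ in~\eqref{eq:ind} shows that the links of stronger receivers add linearly to the rate that a weaker receiver can decode. Now let $\SNR_{1k}=\SNR$ for all $k$, and let a total feedback rate $C_{\sf tot}$ be shared equally. Up to the constants above, the largest $R_1$ is
\begin{align*}
\log\big(1+\SNR\cdot(1+\min\{K,C_{\sf tot}\})\big).
\end{align*}
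The combining gain thus grows only logarithmically in $C_{\sf tot}$. Obtaining the full gain of $\log K$ bits takes a feedback rate of order $K$.

\section{Gaussian Multicast Channel}

\subsection{Achievability: Proof of Theorem~\ref{thm:inner}}\label{sec:ach}

{\bf Motivating Example:} Let transmitter 2 be very strong and have no message. Let three receivers have links of capacity $6$, $4$ and $2$ bits from transmitter 1, and let $C_1=C_2=2$. Transmitter 1 sends at rate $6$. Receiver 1 decodes and feeds back two message bits per symbol, which transmitter 2 broadcasts. Now receiver 2 can decode. It feeds back two more bits per symbol, after which receiver 3 can decode. No noise is ever fed back, so nothing is lost however long the cascade is.

The cascade stalls when the next receiver still lacks too many bits. In Corollary~\ref{cor:cut} it cannot even start. We then let a group of receivers quantize their signals, so that the other transmitter can decode the missing bits. We call this a \emph{jump}. The links may be far too slow for that transmitter to decode the whole message. We therefore split the codeword into layers, and the group removes the higher-power layers before quantizing. Each split costs some rate, but we will see that these costs are summable.

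We need two lemmas. The first is the known rate of quantization with joint decoding~\cite{SSSK,NNC}.

\begin{lemma}\label{lem:cf}
Let the transmitters use independent random codebooks with i.i.d.\ ${\cal CN}(0,1)$ entries. Let receiver $k$ observe $h_kX+V_k+Z_k$, where $(V_k)_k$ is an independent i.i.d.\ Gaussian sequence known to a decoder. Fix $0\le a_k\le c_k$. The receivers can send messages of rates $c_k$ from which the decoder recovers all transmitted messages, with vanishing ensemble-average error, if
\begin{align}
\sum_{m\in\cS}R_m<\sum_{k\in\cT}(c_k-a_k)+\log\det\Big(I+\sum_{k\notin\cT}(1-2^{-a_k})h_{k\cS}^*h_{k\cS}\Big)\label{eq:cf}
\end{align}
for every nonempty set $\cS$ of transmitters and every set $\cT$ of receivers.
\end{lemma}

Here receiver $k$ quantizes with Gaussian test-channel noise of variance $1/(2^{a_k}-1)$ and bins the index; it is ignored if $a_k=0$. Inequality~\eqref{eq:cf} controls the event that the messages in $\cS$ and the quantization indices in $\cT$ are wrong. The known sequence $V$ is included in the typicality test. We will use the fact that $1-2^{-a}\ge a/2$ for $0\le a\le1$.

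The second lemma selects the group for a jump.

\begin{lemma}\label{lem:group}
Consider finitely many numbers $r_k\in[0,1]$ and $s_k\in[0,s]$ with $\gamma:=\sum_kr_ks_k\ge180s>0$. There is $\theta\in(0,s]$ with the following properties. Put $\cG=\{k:s_k\ge\theta\}$ and $t=\sqrt{\gamma/\theta}$. Then $\sum_{k\in\cG}r_k\ge150$, and for all $0<P\le2t/\theta$ and all $\cT\subseteq\cG$,
\begin{align}
\frac14\sum_{k\in\cT}r_k+\log\Big(1+\frac P8\sum_{k\in\cG\setminus\cT}r_ks_k\Big)\ge\log(P\gamma)-8.\label{eq:group}
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:group}.
\end{IEEEproof}

Fix $(R_1,R_2)\in{\cal R}^*$ and the corresponding $r_k$. Put
\begin{align*}
\ell_m=(R_m-8.5)^+,\qquad\tau_{mk}=\big(\log(1+\SNR_{mk})-1\big)^+.
\end{align*}
We may assume that $\ell_1+\ell_2>0$. Then~\eqref{eq:sum} gives, for every $k$,
\begin{align}
\ell_1+\ell_2\le\log\big(1+\max_m\SNR_{mk}\big)-7.5.\label{eq:slack}
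\end{align}

{\bf Schedule:} The following construction is carried out separately for each transmitter $m$. Drop the index $m$, write $s_k=\SNR_{mk}$, and order the receivers so that $s_1\ge\dots\ge s_K$. In a block of length $n$, a message is a string of $n\ell$ bits. We identify its positions with the interval $[0,\ell)$ and ignore rounding. The bits are made public from right to left, and $[\lambda,\ell)$ denotes the public part.

Start with $\lambda=\ell$. For $j=1,\dots,K$, perform two steps.
\begin{enumerate}
\item \emph{Jump}, only if $\lambda>\tau_j$. Apply Lemma~\ref{lem:group} to the receivers $k\ge j$, with $s=s_j$, to obtain $\theta$, $t$ and $\cG$. Let $u=\log(\theta/t)$ if this is at least $1$, and let $u=0$ otherwise. Assign $[u,\lambda)$ to the group $\cG$, and set $\lambda\leftarrow u$.
\item \emph{Relay.} Let $\lambda'=(\lambda-C_j+\frac34r_j)^+$. Assign $[\lambda',\lambda)$ to receiver $j$, and set $\lambda\leftarrow\lambda'$.
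\end{enumerate}

We check by induction that this is well defined, and that $\lambda\le\tau_j$ at the start of the $j$th relay step. Suppose that a jump occurs at $j$. If $j>1$, then $\tau_j<\lambda\le\tau_{j-1}$, so $s_j<s_{j-1}$. Hence $\cT_{mj}=\{1,\dots,j-1\}$. Since $\lambda>0$, no earlier relay step was truncated at zero. With $\gamma=\sum_{k\ge j}r_ks_k$ and $\zeta_j=\frac14\sum_{k<j}r_k$, constraint~\eqref{eq:ind} gives
\begin{align*}
\log(1+s_j)-1<\lambda\le\ell-\sum_{k<j}\Big(C_k-\frac34r_k\Big)\le\log(1+s_j+\gamma)-8.5-\zeta_j.
\end{align*}
Because $2^{7.5}>181$, it follows that
\begin{align}
\gamma>180\cdot2^{\zeta_j}(1+s_j),\qquad\lambda<\log\gamma-8.\label{eq:jump}
\end{align}
So Lemma~\ref{lem:group} applies, and $t>13\cdot2^{\zeta_j/2}$. Consequently $u\le\tau_k$ for every $k\in\cG$, and $u\le\tau_k-2$ if $u>0$. Since $j\in\cG$, we get $u\le\tau_j<\lambda$, which completes the induction.

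The next jump can therefore occur only after all receivers in $\cG$ have been passed. Thus the groups are disjoint, and their thresholds $\theta$ decrease. Moreover, $\zeta$ grows by at least $150/4$ from one jump to the next, so
\begin{align}
\sum_{\text{jumps}}\frac2t\le\frac2{13}\sum_{i\ge0}2^{-18i}<\frac12.\label{eq:guard}
\end{align}

{\bf Layers:} Let $u_1<\dots<u_L$ be the positive values of $u$ produced by the jumps. Put $u_0=0$ and $u_{L+1}=\ell$. By the above, $u_{i+1}-u_i\ge1$ for $i<L$. For each $1\le i\le L$, freeze the bits in $[u_i-2/t_i,u_i)$ to zero, where $\theta_i$ and $t_i$ belong to the jump that produced $u_i$. By~\eqref{eq:guard}, the remaining rate is at least $(R_m-9)^+$.

Layer $i$ carries the bits in $[u_i,u_{i+1})$. It uses its own i.i.d.\ Gaussian codebook, of power
\begin{align*}
p_i=2^{-u_i}-2^{-u_{i+1}}\quad(i<L),\qquad p_L=2^{-u_L}.
\end{align*}
The channel input is the sum of the layers. The powers add up to $1$, and $p_i\ge2^{-u_i-1}$.

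Say that receiver $k$ has a \emph{clean look} if it knows the codebooks and $g_{mk}X_m^n+Z_k^n$. The following three decoding steps have vanishing error probability. The first two use the packing lemma~\cite{EK}.

(P1) \emph{A receiver $k$ that has a clean look and knows the bits in $[\lambda,\ell)$, with $\lambda\le\tau_k$, decodes the message.} This is trivial if $\lambda=0$. Otherwise let $i$ be the smallest index of a wrong layer. The competing candidates have rate at most
\begin{align*}
\lambda-u_i\le\log\big((1+s_k)2^{-u_i-1}\big)<\log(1+s_kp_i).
\end{align*}

(P2) \emph{A receiver $k$ that has a clean look and belongs to the group that produced $u_i$ decodes layers $0,\dots,i-1$ without help.} It decodes them in turn, treating the later layers as noise. For $1\le q\le i$, we have $s_k\ge\theta_i\ge\theta_q=t_q2^{u_q}$. Hence
\begin{align*}
\log\frac{1+s_k2^{-u_{q-1}}}{1+s_k2^{-u_q}}\ge u_q-u_{q-1}-\log\Big(1+\frac1{t_q}\Big)>u_q-u_{q-1}-\frac2{t_q}.
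\end{align*}
The right side is the rate of layer $q-1$.

(P3) \emph{Let a jump assign $[u,\lambda)$ to $\cG$. Each $k\in\cG$ can form, from its clean look, a description of rate $\frac34r_k$ such that a node that has these descriptions, the codebooks and the bits in $[\lambda,\ell)$ decodes the bits in $[u,\lambda)$.} Write $u=u_i$ and $P=2^{-u}$, so that $P\le2t/\theta$. The interval $[u,\lambda)$ lies in layer $i$. Each member of $\cG$ subtracts layers $0,\dots,i-1$, using (P2). The layers after $i$ are known to the decoding node. Apply Lemma~\ref{lem:cf} to layer $i$, with $a_k=r_k/2$ and $c_k=3r_k/4$. Since $p_i\ge P/2$ and $1-2^{-a_k}\ge r_k/4$, the right side of~\eqref{eq:cf} is at least the left side of~\eqref{eq:group}. By~\eqref{eq:jump}, the rate to be decoded is at most $\lambda-u<\log(P\gamma)-8$.

{\bf Block Markov Encoding:} For each transmitter, cut $[0,\ell)$ at every value taken by $\lambda$ and at every $\tau_k$ in this interval. Number the resulting \emph{segments} $1,2,\dots$ from right to left. Each segment is assigned either to one receiver or to one group. Let $E$ bound the number of segments of either transmitter.

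We use $B+E$ blocks. Each transmitter has a new message in each of the first $B$ blocks, and messages with other block numbers are set to zero. The \emph{index} of block $b$ consists of segment $\nu$ of message $b-\nu$, for every $\nu$ and both transmitters. For each block and each value of its index, all layer codebooks are drawn independently. Each transmitter sends its new message with the codebooks selected by the index.

At the end of a block, receiver $k$ feeds back two items.
\begin{itemize}
\item If it belongs to a group, it sends its description (P3) of the current block.
\item It sends the bitwise modulo-$2$ sum of two zero-padded strings, one for each transmitter. At the end of block $b$, the string for transmitter $m$ contains segment $\nu$ of message $b-\nu+1$, for every segment $\nu$ of that transmitter assigned to $k$.
\end{itemize}

A member $k$ of a group for transmitter $m$ has $\ell_m>\tau_{mk}$. By~\eqref{eq:slack}, this cannot hold for the transmitter that $k$ hears best. So each receiver belongs to at most one group in all. Its feedback rate is at most $\frac34r_k+(C_k-\frac34r_k)=C_k$.

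{\bf Decoding:} We show by induction on $b$ that, barring errors, the following hold at the end of block $b$.
\begin{enumerate}
\item[(a)] Each receiver knows the index of block $b$ and message $b$ of its stronger transmitter. It therefore has a clean look at the other transmitter in that block.
\item[(b)] Each receiver can form its feedback, and both transmitters know the index of block $b+1$.
\end{enumerate}

For (a), consider receiver $k$. By symmetry, assume that $\alpha:=\SNR_{1k}\ge\beta:=\SNR_{2k}$. In the two cases below, $u_i$ and $p_i$ refer to transmitter 1.

Suppose first that $\ell_2\le\tau_{2k}$. This receiver decodes both messages in every block, so it knows the index in advance. If the message of transmitter 1 is wrong and its first wrong layer is $i$, the candidates have rate at most $\ell_1+\ell_2-u_i$. By~\eqref{eq:slack}, this is less than $\log(1+\alpha p_i)$. Errors in the message of transmitter 2 alone are covered by (P1).

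Suppose next that $\ell_2>\tau_{2k}$. The receiver knows the part of the index that comes from transmitter 1. Let $\nu$ be a segment of transmitter 2 lying to the left of $\tau_{2k}$. Segments $1,\dots,\nu-1$ of message $b-\nu$ appeared in earlier indices, so the receiver has already decoded that message by (P1). The unknown part of the index thus has rate at most $\ell_2-\tau_{2k}$. The receiver decodes it together with the new message of transmitter 1, treating transmitter 2 as noise. By~\eqref{eq:slack},
\begin{align*}
\ell_1<\ell_1+\ell_2-\tau_{2k}\le\log\frac{1+\alpha}{1+\beta}-6.5.
\end{align*}
Hence the candidates with a wrong index have rate less than $\log(1+\frac{\alpha}{1+\beta})$. Those with the right index and first wrong layer $i$ have rate at most $\ell_1-u_i<\log(1+\frac{\alpha p_i}{1+\beta})$. This proves (a).

For (b), consider segment $\nu$ of message $b-\nu+1$ of transmitter $m$. The segments to its right appeared in indices up to block $b$, so all nodes know them. If the segment is assigned to receiver $k$, it lies to the left of $\tau_{mk}$. That receiver then knows the whole message, by (a) or (P1). The other transmitter obtains the segment by removing its own string from the modulo-$2$ sum. If the segment is assigned to a group, its members have had clean looks at block $b-\nu+1$ and have sent their descriptions. The other transmitter obtains the segment by (P3). This proves (b).

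For fixed $B$, there are finitely many decoding steps. Each has vanishing ensemble-average error as $n\to\infty$ when it is supplied with the true values of the earlier steps. A union bound over the first failing step shows that the total error vanishes. The power constraints are met by an arbitrarily small back-off, since all the decoding inequalities are strict. Letting $B\to\infty$ completes the proof.

\subsection{Outer Bound: Proof of Theorem~\ref{thm:outer}}\label{sec:outer}

Fano's inequality at receiver $j$ gives $N(R_1+R_2-\epsilon_N)\le\sum_i[h(Y_{ji})-h(Z_{ji})]$, with $\epsilon_N\to0$. Therefore
\begin{align*}
R_1+R_2\le\log\Big(1+\big(\sqrt{\SNR_{1j}}+\sqrt{\SNR_{2j}}\big)^2\Big)\le1+\log(1+\SNR_{1j}+\SNR_{2j}).
\end{align*}

For the individual rates we use Theorem~\ref{thm:general} below, which supplies one choice of the $r_k$ for all $m$ and $j$. Take $\cS=\{m\}$, $\cT=\cT_{mj}$ and $D=1/(1+2\sigma)$, where
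\begin{align*}
\sigma=\SNR_{mj}+\sum_{k\notin\cT}r_k\SNR_{mk}.
\end{align*}
For $k\notin\cT$, we have $\varepsilon_k=D\,\SNR_{mk}\le D\sigma<1/2$. So~\eqref{eq:general} yields
\begin{align*}
R_m\le\sum_{k\in\cT}(C_k-r_k)+\log(2+2\sigma)+2D\sigma\le\sum_{k\in\cT}(C_k-r_k)+\log(1+\sigma)+2.
\end{align*}
The right sides of~\eqref{eq:ind} and~\eqref{eq:sum} are nonnegative, and the theorem follows.

\subsection{Outer Bound for $M$ Transmitters}\label{sec:general}

\begin{theorem}[Outer Bound]\label{thm:general}
Let $(R_1,\dots,R_M)$ lie in the capacity region with common feedback. There are numbers $0\le r_k\le\min(1,C_k)$ with the following property. Let $\cS$ be a set of $d\ge1$ transmitters, $j$ a receiver, and $\cT$ a set of receivers with $j\notin\cT$. Let $D$ be a positive definite $d\times d$ matrix such that $\varepsilon_k:=h_{k\cS}Dh_{k\cS}^*\le\frac12$ for all $k\notin\cT$. Then
\begin{align}
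\sum_{m\in\cS}R_m\le\sum_{k\in\cT}(C_k-r_k)+d\log\Big(1+\frac{{\rm tr}\,D}d\Big)-\log\det D+2\varepsilon_j+2\sum_{k\notin\cT}r_k\varepsilon_k.\label{eq:general}
\end{align}
\end{theorem}

The proof uses Borell's reverse hypercontractivity~\cite{Bor}. Let $U$ and $V$ be independent standard Gaussian vectors, and put $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,V)$. The inequality states that $\|T_\rho f\|_q\ge\|f\|_p$ under the Gaussian measure whenever $f\ge0$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Take $q=0$, $p=1-\varepsilon$, $\rho=\sqrt\varepsilon$, and let $f$ be the indicator of a measurable set $A$. This gives, for $0\le\varepsilon<1$,
\begin{align}
\E\log\Pr\big(\sqrt\varepsilon\,U+\sqrt{1-\varepsilon}\,V\in A\,\big|\,U\big)\ge\frac{\log\Pr(V\in A)}{1-\varepsilon}.\label{eq:borell}
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Fix a code of length $N$. Write $J_k=\phi_k(Y_k^N)$ for the whole feedback string of receiver $k$, and ${\cal J}_k$ for its alphabet. For a \emph{fixed} input sequence $x$, let
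\begin{align*}
\mu_k(a|x)=\Pr\big(\phi_k(h_kx+Z_k^N)=a\big).
\end{align*}
For messages $w$ and feedback strings ${\bf a}=(a_1,\dots,a_K)$, let $x(w,{\bf a})$ be the input sequence that the encoders produce. Given $W=w$, induction on time shows that the feedback equals $\bf a$ if and only if $\phi_k(h_kx(w,{\bf a})+Z_k^N)=a_k$ for every $k$. Hence
\begin{align}
\Pr\big((J_1,\dots,J_K)={\bf a}\,\big|\,W=w\big)=\prod_k\mu_k\big(a_k|x(w,{\bf a})\big).\label{eq:product}
\end{align}

Define
\begin{align}
\eta_k=-\frac1N\E\log\mu_k(J_k|X^N),\qquad r_k=\min(1,\eta_k).\label{eq:eta}
\end{align}
For fixed $w$ and $a_k$, the other factors in~\eqref{eq:product} sum to one over the other strings. Indeed, they form the law of the system in which receiver $k$ always sends $a_k$. Thus $\E[1/\mu_k(J_k|X^N)]\le|{\cal J}_k|$, and Jensen's inequality gives $0\le\eta_k\le C_k$.

Now fix $\cS$, $j$, $\cT$ and $D$. Split the complement of $\cT$ into
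\begin{align*}
\cA=\{j\}\cup\{k\notin\cT:\eta_k>1\}
\end{align*}
and the rest, $\cB$. Let $O$ consist of $Y_k^N$ for $k\in\cA$ and $J_k$ for $k\notin\cA$. A value $o$ determines all the feedback strings $\bf a$. As in~\eqref{eq:product}, its conditional density is
\begin{align*}
p(o|w)=\prod_{k\in\cA}\varphi(y_k-h_kx)\prod_{k\in\cB\cup\cT}\mu_k(a_k|x),\qquad x=x(w,{\bf a}),
\end{align*}
where $\varphi$ is the density of ${\cal CN}(0,I_N)$.

We compare this with an auxiliary closed-loop system. In it, the transmitters outside $\cS$ keep their encoders, and three changes are made.
\begin{itemize}
\item The transmitters in $\cS$ send an i.i.d.\ ${\cal CN}(0,\kappa I_d)$ sequence $\tilde X$, where $\kappa=1+{\rm tr}(D)/d$.
\item Each receiver $k\in\cB$ has noise variance $1-\varepsilon_k$. Let $\tilde\mu_k$ be the corresponding version of $\mu_k$.
\item Each receiver in $\cT$ feeds back independent uniform symbols.
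\end{itemize}
In this system, $O$ has the density
\begin{align*}
q(o|w_{\cS^c})=\prod_{k\in\cT}\frac1{|{\cal J}_k|}\cdot\E_{\tilde X}\Big[\prod_{k\in\cA}\varphi(y_k-h_k\tilde x)\prod_{k\in\cB}\tilde\mu_k(a_k|\tilde x)\Big],
\end{align*}
where $\tilde x=(\tilde X,x_{\cS^c})$. Note that $x_{\cS^c}$ depends only on $(w_{\cS^c},{\bf a})$. Since $O$ includes $Y_j^N$, Fano's inequality and the nonnegativity of relative entropy give
\begin{align}
N\Big(\sum_{m\in\cS}R_m-\epsilon_N\Big)\le I(W_\cS;O|W_{\cS^c})\le\E\log\frac{p(O|W)}{q(O|W_{\cS^c})}.\label{eq:fano}
\end{align}

We bound the ratio for each fixed $(w,o)$. The sequence $x$ is then fixed, so the feedback loop plays no further role. Change the law of $\tilde X$ to that of $x_\cS$ plus i.i.d.\ ${\cal CN}(0,D)$ noise, and write $\E'$ for the new expectation. By Jensen's inequality,
\begin{align*}
\log q(o|w_{\cS^c})\ge-N\sum_{k\in\cT}C_k-\Lambda(x_\cS)+\sum_{k\in\cA}\E'\log\varphi(y_k-h_k\tilde x)+\sum_{k\in\cB}\E'\log\tilde\mu_k(a_k|\tilde x).
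\end{align*}
Here $\Lambda$ is the relative entropy of the new law with respect to the old one:
\begin{align*}
\Lambda(x_\cS)=N(d\log\kappa-\log\det D)+\Big(\frac{N\,{\rm tr}\,D+\|x_\cS\|^2}\kappa-Nd\Big)\log e.
\end{align*}
By the power constraints, $\E\Lambda(X_\cS^N)\le N(d\log\kappa-\log\det D)$.

Under $\E'$, the sequence $h_k\tilde x-h_kx$ is i.i.d.\ ${\cal CN}(0,\varepsilon_k)$. A direct calculation for $k\in\cA$, and~\eqref{eq:borell} for $k\in\cB$, give
\begin{align}
\E'\log\varphi(y_k-h_k\tilde x)&=\log\varphi(y_k-h_kx)-N\varepsilon_k\log e,\nonumber\\
\E'\log\tilde\mu_k(a_k|\tilde x)&\ge\frac{\log\mu_k(a_k|x)}{1-\varepsilon_k}.\label{eq:smooth}
\end{align}
Substituting in~\eqref{eq:fano}, we obtain
\begin{align*}
\sum_{m\in\cS}R_m-\epsilon_N\le\sum_{k\in\cT}(C_k-\eta_k)+d\log\kappa-\log\det D+\sum_{k\in\cA}\varepsilon_k\log e+\sum_{k\in\cB}\frac{\eta_k\varepsilon_k}{1-\varepsilon_k}.
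\end{align*}
We have $\eta_k\ge r_k$ on $\cT$, $r_k=1$ on $\cA\setminus\{j\}$, and $\eta_k=r_k$ on $\cB$. Also $\log e<2$ and $\varepsilon_k\le1/2$. This proves~\eqref{eq:general} up to $\epsilon_N$. The $r_k$ depend only on the code, so we pass to a subsequence along which they converge. The same compactness argument covers the closure in the definition of $\cal C$.
\end{IEEEproof}

\section{Uplink Relaying}\label{sec:uplink}

Inequality~\eqref{eq:smooth} is useful without feedback as well. Keep the same forward channel, with $M$ transmitters. Now let the $K$ receivers act as relays whose links lead to a central decoder that wants all the messages. The transmitters receive nothing, and the relay functions $J_k=\phi_k(Y_k^N)$ are arbitrary.

For $0\le a_k\le C_k$, let $f_a(\cS)$ be the minimum over $\cT$ of the right side of~\eqref{eq:cf}, with $c_k=C_k$. By Lemma~\ref{lem:cf}, the capacity region contains every nonnegative rate vector with $\sum_{m\in\cS}R_m\le f_a(\cS)$ for all $\cS$.

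\begin{theorem}\label{thm:uplink}
For all $M$, $K$, gains and link rates, the sum capacity $C_{\sf sum}$ of the uplink without feedback satisfies
\begin{align*}
0\le C_{\sf sum}-\max_af_a(\{1,\dots,M\})\le5.1M.
\end{align*}
The union over $a$ of the regions above is within $\frac54M+5$ bits per transmitter of the capacity region.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:uplink}.
\end{IEEEproof}

\begin{remark}
The theorem shows what the cascade of Section~\ref{sec:ach} gains. Let $K\ge2$, $\SNR_{1k}=K^{K+1-k}$ and $C_k=\log K$. Consider first the uplink with $M=1$. If $\sum_ka_k\ge\log K$, take $\cT$ to be all the relays. Otherwise some $a_j$ is at most $(\log K)/K$, and we take $\cT=\{1,\dots,j-1\}$. Either way, $f_a(\{1\})\le(K-1)\log K+\log(2+\log K)$, and the capacity is at most $5.1$ bits larger.

Now replace the central decoder by a very strong second transmitter, and add a receiver that hears only that transmitter. With $r_k=0$, Theorem~\ref{thm:inner} achieves $R_1=K\log K-9$. Returning decoded bits to the receivers therefore gains at least $\log K-O(\log\log K)$ bits over every one-way use of the same links. $\Box$
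\end{remark}

\section{Conclusion}

We approximated the capacity region of the two-transmitter Gaussian multicast channel with common rate-limited feedback to within $11$ bits per transmitter, uniformly in the number of receivers. The approximation accounts for the noise carried by the feedback links, which the cut-set bound ignores. The same idea gave an approximation for uplink relaying that is uniform in the number of relays.

Three questions remain open: (1) whether Theorem~\ref{thm:general} is tight to within a gap independent of $K$ when $M\ge3$; (2) what happens when the transmitters hear different feedback messages; (3) what happens when the feedback travels over a noisy backward channel.

\appendices

\section{Proof of Lemma~\ref{lem:group}}\label{app:group}

Let $F(z)=\sum_{k:s_k<z}r_ks_k$. The function $2\sqrt{\gamma z}-F(z)$ is upper semicontinuous, so it has a maximizer $\theta$ on $[0,\gamma/16]$. It is positive for small $z>0$. It is negative for $s<z\le\gamma/16$, where $F(z)=\gamma$. Hence $0<\theta\le s$, and
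\begin{align*}
F(\theta)<2\sqrt{\gamma\theta}\le\frac{2\gamma}{\sqrt{180}}<\frac\gamma6.
\end{align*}
So $\sum_{k\in\cG}r_ks_k\ge5\gamma/6$, which gives $\sum_{k\in\cG}r_k\ge150$.

Fix $\cT\subseteq\cG$. Put $y=\sum_{k\in\cT}r_k$ and $\gamma'=\sum_{k\in\cG\setminus\cT}r_ks_k$. There are three cases.

If $y\le90$, then $\gamma'\ge5\gamma/6-90s\ge\gamma/3$. The left side of~\eqref{eq:group} is then at least $\log(P\gamma/24)$.

If $90<y\le t/4$, put $z=\gamma/y^2$, which lies in $(\theta,\gamma/16]$. Counting only the indices with $\theta\le s_k<z$, and using the maximality of $\theta$, we get
\begin{align*}
\gamma'\ge F(z)-F(\theta)-zy\ge\frac{2\gamma}y-\frac{2\gamma}t-\frac\gamma y\ge\frac\gamma{2y}.
\end{align*}
The left side of~\eqref{eq:group} is then at least $y/4-\log y+\log(P\gamma)-4\ge\log(P\gamma)-4$.

If $y>\max(90,t/4)$, then $P\gamma\le2t^3\le128y^3$. Hence $\log(P\gamma)-8\le3\log y-1\le y/4$, where the last inequality holds for all $y\ge90$. This proves~\eqref{eq:group} in every case.

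\section{Proof of Theorem~\ref{thm:uplink}}\label{app:uplink}

Fix a code of length $N$, and define $\eta_k$ and $r_k$ by~\eqref{eq:eta}. Without feedback, the $J_k$ are independent given the inputs, and $N\eta_k=H(J_k|X^N)$. The main step is the following lemma. Its proof combines~\eqref{eq:smooth} with the entropy power argument of Bergmans~\cite{Berg}. As in~\cite{WSS}, the auxiliary noise covariances are chosen from optimality conditions.

\begin{lemma}\label{lem:uplink}
For every set $\cS$ of $d\ge1$ transmitters, there is $p\in[0,1]^K$ with $\sum_kp_k\le d$ such that
\begin{align*}
\sum_{m\in\cS}R_m-\epsilon_N\le\min_\cT\psi_p(\cT)+d\log6,
\end{align*}
where $\epsilon_N$ is the error term in Fano's inequality and
\begin{align*}
\psi_p(\cT)=\sum_{k\in\cT}(C_k-r_k)+\log\det\Big(I+\sum_{k\notin\cT}(r_k+p_k)h_{k\cS}^*h_{k\cS}\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
All information quantities below are conditioned on $W_{\cS^c}$. We write $X$ for $X_\cS^N$ and $h_k$ for $h_{k\cS}$.

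\emph{Choice of $p$.} For $u\in[0,1]^K$, let $\Psi(p,u)=\int_0^1\psi_p(\{k:u_k>v\})\,dv$. This is continuous, and concave in $p$. It is convex in $u$, being the Lov\'asz extension of the submodular function $\psi_p$~\cite{Lov}. By the minimax theorem it has a saddle point $(p,u)$ over the stated range of $p$, and there $\Psi(p,u)=\min_\cT\psi_p(\cT)$. Order the relays so that $u_1\le\dots\le u_K$, and define
\begin{align*}
Q_v=I+\sum_{k:u_k\le v}(r_k+p_k)h_k^*h_k,\qquad D_v=\int_v^1Q_w^{-1}\,dw,\qquad\delta_k=h_kD_{u_k}h_k^*.
\end{align*}
Then $\partial\Psi/\partial p_k=\delta_k\log e$ and $(r_k+p_k)\delta_k\le1$. Also,
\begin{align}
\sum_k(r_k+p_k)\delta_k=\int_0^1{\rm tr}\,(I-Q_v^{-1})\,dv\le d.\label{eq:trace}
\end{align}

We claim that every $\delta_k$ is at most $1$. If $\delta_k>1$, then $p_k<1$. The optimality of $p$ then forces $\sum_lp_l=d$, and $\delta_l\ge\delta_k$ whenever $p_l>0$. This contradicts~\eqref{eq:trace}.

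\emph{Smoothing.} For every $\cT$, Fano's inequality gives
\begin{align*}
N\Big(\sum_{m\in\cS}R_m-\epsilon_N\Big)\le N\sum_{k\in\cT}(C_k-r_k)+I(X;J_{\cT^c}).
\end{align*}
Take $\cT=\{k:u_k>v\}$ and integrate over $v$:
\begin{align}
\sum_{m\in\cS}R_m-\epsilon_N\le\sum_ku_k(C_k-r_k)+\frac1N\sum_k(1-u_k)I(X;J_k|J_{<k}).\label{eq:avg}
\end{align}

For $v<1$, let $\tilde X_v$ be $X$ plus independent i.i.d.\ ${\cal CN}(0,D_v/2)$ noise. Consider a relay $k$ with $u_k<1$. Predict $J_k$ from $\tilde X_{u_k}$ by the kernel $\tilde\mu_k$, with $\varepsilon_k=\delta_k/2\le1/2$. By~\eqref{eq:smooth}, $H(J_k|\tilde X_{u_k})\le N\eta_k/(1-\delta_k/2)$, so $I(X;J_k|\tilde X_{u_k})\le N\eta_k\delta_k$. We also have
\begin{align*}
I(X;J_k|\tilde X_{u_k})\le I(X;Y_k^N|\tilde X_{u_k})\le N\log(1+\delta_k/2)\le N\delta_k.
\end{align*}
Thus $I(X;J_k|\tilde X_{u_k})\le Nr_k\delta_k$. Since $J_k$ is independent of $(J_{<k},\tilde X_{u_k})$ given $X$, it follows that
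\begin{align}
I(X;J_k|J_{<k})\le I(\tilde X_{u_k};J_k|J_{<k})+Nr_k\delta_k.\label{eq:replace}
\end{align}
By~\eqref{eq:trace}, the error terms add up to at most $Nd$ bits.

\emph{Entropy power.} In this step we use nats. Put $m_v=(\det Q_v)^{1/d}$ and
\begin{align*}
g(v)=\frac1{Nd}\,h\big(\tilde X_v\,\big|\,(J_k)_{k:u_k\le v}\big)-\ln(\pi e).
\end{align*}
Let $g(0^-)$ be the same quantity at $v=0$ without conditioning on any $J_k$. Since $D_0\preceq I$, the power constraints give $g(0^-)\le\ln(3/2)$.

At $v=u_k$, conditioning on $J_k$ lowers $g$ by $\Delta_k=I(\tilde X_{u_k};J_k|J_{<k})/(Nd)$. Between such points, $Q_v$ is constant and $g$ is smooth. There the conditional entropy power inequality~\cite{EK} gives $e^{g(v)}\ge e^{g(v')}+(v'-v)/(2m_v)$ for $v<v'$. Hence $g'\le-e^{-g}/(2m_v)$, and
\begin{align*}
\frac{d}{dv}\big[(1-v)g(v)\big]\le-g-\frac{1-v}{2m_v}e^{-g}\le\ln\frac{2m_v}{1-v}-1.
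\end{align*}
The last step maximizes over the value of $g$. Also $e^{g(v)}\ge\det(D_v/2)^{1/d}\ge(1-v)/(2m_1)$, so $\liminf_{v\to1}(1-v)g(v)\ge0$. Integrating over $[0,1)$ and including the downward jumps, we obtain
\begin{align}
\sum_{k:u_k<1}(1-u_k)\Delta_k\le g(0^-)+\ln2+\int_0^1\ln m_v\,dv\le\ln3+\int_0^1\ln m_v\,dv.\label{eq:epi}
\end{align}
Returning to bits, \eqref{eq:avg}--\eqref{eq:epi} bound $\sum_{m\in\cS}R_m-\epsilon_N$ by $\Psi(p,u)+d\log3+d$.
\end{IEEEproof}

We now compare this bound with $f_a$. Given $p\in[0,1]^K$, choose $a_k=(r_k+p_k)/2$. Then $a_k\le r_k+p_k/2$ and $1-2^{-a_k}\ge(r_k+p_k)/4$. If $a_k>C_k$ for some relays, reset their $a_k$ to zero. This does not lower the minimum over $\cT$, because the new value at $\cT$ is at least the old value at the union of $\cT$ with those relays.

\emph{Sum capacity.} Take the vector $p$ of Lemma~\ref{lem:uplink} for $\cS=\{1,\dots,M\}$. Then $f_a(\cS)\ge\min_\cT\psi_p(\cT)-M/2-2M$. The total gap is at most $(\log6+2.5)M<5.1M$.

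It remains to check that $f_a(\{1,\dots,M\})$ is an achievable sum rate. Let $\hat Y_k=\sqrt{1-2^{-a_k}}\,h_kX+Z_k$, with independent Gaussian inputs. The log-determinant in~\eqref{eq:cf} equals
\begin{align*}
h(\hat Y_{\cT^c},X_{\cS^c})-h(X_{\cS^c})-h(Z_{\cT^c}),
\end{align*}
which is jointly submodular in $(\cS,\cT)$. Minimizing over $\cT$ preserves submodularity. Moreover, $f_a$ is nondecreasing and $f_a(\emptyset)=0$. The region is therefore a polymatroid, and its largest sum rate is $f_a(\{1,\dots,M\})$.

\emph{Capacity region.} Let $p^\cS$ be the vector of Lemma~\ref{lem:uplink} for $\cS$, and take $p=2^{-M}\sum_{\cS\ne\emptyset}p^\cS$. Then $\sum_kp_k\le M/2$, and $r_k+p_k\ge2^{-M}(r_k+p_k^\cS)$ for every $\cS$. Hence, for every nonempty $\cS$,
\begin{align*}
\sum_{m\in\cS}R_m-\epsilon_N\le f_a(\cS)+\frac M4+|\cS|(M+2+\log6)\le f_a(\cS)+|\cS|\Big(\frac54M+5\Big).
\end{align*}
Let $N\to\infty$ along a subsequence on which $a$ converges. Since $f_a$ is nondecreasing and $f_a(\emptyset)=0$, the rates $(R_m-\frac54M-5)^+$ satisfy all the constraints of the achievable region. This completes the proof.

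\end{document}
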